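# A short derivation of corrected bounds for interior Ritz values from Krylov subspaces of Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Kennedy stated a bound on the convergence of Ritz values to interior eigenvalues of a Hermitian matrix. As printed it is false, already for a $3\times3$ matrix. We show that its upper estimate holds, with the same constant and exponent, when Ritz values are ordered by their distance from the shift. The proof uses one trial vector and the fact that a projection cannot lengthen it. We also show that the Ritz value nearest to the eigenvalue obeys a bound with the stated exponent at one of any two consecutive steps, and with half that exponent at every step.

## 1. Introduction

We consider how closely the Ritz values of an $N\times N$ Hermitian matrix $A$ from the Krylov space $\mathcal K_n(A,v)$ approach an eigenvalue $\lambda_\alpha$. Fix a real shift $\Lambda$, and let $d_1\le\dots\le d_N$ be the distances of the eigenvalues from $\Lambda$, with $d_j=|\lambda_\alpha-\Lambda|$. Let $z_1,\dots,z_N$ be corresponding orthonormal eigenvectors, with $z_j$ belonging to $\lambda_\alpha$, and put

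$$
\mu^2=\frac{d_{j+1}^2-d_j^2}{d_N^2-d_{j+1}^2},\qquad
\tan^2\angle=\frac{\sum_{k>j}|(z_k,v)|^2}{|(z_j,v)|^2},\qquad
K(s)=\prod_{i<j}\frac{d_N^2-s_i^2}{|d_j^2-s_i^2|},
$$

where $s$ is any nondecreasing sequence in $[0,d_N]$. With $m=\lceil n/2\rceil$, let $\xi_1^2\le\dots\le\xi_m^2$, where $\xi_i\ge0$, be the Ritz values of $M=(A-\Lambda)^2$ from $\mathcal K_m(M,v)$. In this notation the main claim of Johnson and Kennedy [6] is

$$
0\le\lambda_\alpha-\theta_\alpha\le\min_\Lambda
\frac{2(d_N^2-d_j^2)\,(K(\xi)\tan\angle)^2\,e^{-2(n-2j)\mu+O(\mu^2)}}{d_j},
\tag{1.1}
$$

where $\theta_\alpha$ is the Ritz value of $A$ corresponding to $\lambda_\alpha$. Their $\lambda_k'$ is $-d_k^2$, and their $K_j'$ is $K(\xi)$ up to sign, which they approximate by $K(d)$.

**Statement (1.1) is false, so it cannot be proved as printed.** In §6 we give examples in which every Ritz value is further from $\lambda_\alpha$ than (1.1) allows. We prove a corrected statement with the same right-hand side. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define

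$$
t(s)=\frac{K(s)\tan\angle}{T_{m-j}(1+2\mu^2)},\qquad
E(s)=\frac{d_N^2-d_j^2}{2d_j}\,t(s)^2 .
$$

By Appendix A,

$$
E(s)\le\frac{2(d_N^2-d_j^2)\,(K(s)\tan\angle)^2\,e^{-2(n-2j)\operatorname{arsinh}\mu}}{d_j}.
\tag{1.2}
$$

For $s=\xi$ this is the expression in (1.1) with its $O$-term made explicit. Let $\tau_1\le\dots\le\tau_n$ be the distances from $\Lambda$ of the Ritz values of $A$. Our main result is that, for every shift $\Lambda\ne\lambda_\alpha$,

$$
\boxed{\;\tau_j-d_j\le\min\bigl(E(\tau),E(\xi)\bigr),\qquad 0\le\xi_j-d_j\le E(\xi).\;}
\tag{1.3}
$$

The first inequality is the upper estimate of (1.1) for the $j$th Ritz value counted outwards from $\Lambda$. The second is the two-sided estimate for the approximation $\Lambda\pm\xi_j$, which is equation (5.2) of [6].

We also bound the absolute error of the Ritz values of $A$. Let $\delta_1(n)\le\delta_2(n)$ be the distances from $\lambda_\alpha$ to the two nearest Ritz values. Let $g$ and $D$ be the least and greatest distances from $\lambda_\alpha$ to another eigenvalue. If $d_{j-1}<d_j<d_{j+1}$ (omit the first condition when $j=1$) and $n\ge2$, then

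$$
\delta_1(n)^2\le\delta_1(n)\,\delta_2(n)\le2D^2\,t(d)^2,
\tag{1.4}
$$

$$
\min\bigl(\delta_1(n),\delta_1(n+1)\bigr)\le\frac{6D^3}{g^2}\,t(d)^2 .
\tag{1.5}
$$

These bounds depend only on the spectrum and on $v$. They may be minimized over $\Lambda$, and $\Lambda=\lambda_\alpha$ is allowed.

Section 2 describes the origin of the problem and earlier work. In §3 and §4 we fix our assumptions and collect the facts needed about subspaces. We prove (1.3) in §5.1, and (1.4) and (1.5) in §5.2. The comparison with [6] is in §5.3, and the examples follow.

## 2. Applications

The bound (1.1) arose in lattice QCD, where the sign function of a Hermitian Dirac operator is evaluated after deflating the eigenvalues in or near a void around zero [6]. Its authors observed that the Lanczos method finds these eigenvalues quickly without squaring the operator. They explained this by applying the theory of Kaniel [7], Paige [11] and Saad [12] to the shifted and squared matrix. Both that idea and Saad's trial polynomial are used below.

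The obstacle is that a void may contain a Ritz value which approximates no eigenvalue. This is well known, and so are its main effects.

- The resulting loss of half the rate of convergence appears in the asymptotic theory of Kuijlaars [10] and of Beckermann, Güttel and Vandebril [2]. The device of estimating a product of two distances, as in (1.4), comes from that line of work.
- Knizhnerman [8, 9] and Greenbaum, Druskin and Knizhnerman [4] studied isolated eigenvalues and estimates that hold at every other Lanczos step.
- Denisov and Simon [3, Theorem 2] proved that, for one of any two consecutive degrees, an orthogonal polynomial has at most one zero near an isolated mass point. Our inequality (5.4) is a version of their theorem with a constant given by the spectral gap.

We claim no novelty for these phenomena, and our proofs do not rely on the results just cited.

## 3. Basic Properties of Hermitian Matrices

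Inner products are linear in their second argument, and we write $u_k=(z_k,u)$. Since $Mz_k=d_k^2z_k$, for any polynomial $p$ and vector $u$ we have

$$
(p(M)v)_k=p(d_k^2)\,v_k,\qquad (u,Mu)=\sum_kd_k^2|u_k|^2 .
$$

We make the assumptions needed for the quantities in §1 to be defined: $j\le m$, $v_j\ne0$ and $d_{j+1}<d_N$. A bound in which $K(s)$ has a vanishing denominator is read as $+\infty$. We also assume that $\mathcal K_n=\mathcal K_n(A,v)$ has dimension $n$, and for (1.5) that $\mathcal K_{n+1}$ has dimension $n+1$. Otherwise the space is invariant and $\lambda_\alpha$ is itself a Ritz value.

## 4. Subspace Bounds

### 4.1. Ritz Pairs

Let $P$ be the orthogonal projector onto $\mathcal K_n$, and let $H$ be the restriction of $PA$ to $\mathcal K_n$. The Ritz pairs are the eigenpairs of $H$, and the Ritz values lie between the extreme eigenvalues of $A$. For $u\in\mathcal K_n$ and real $c$ we have $(H-c)u=P(A-c)u$, so

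$$
\|(H-c)u\|\le\|(A-c)u\| .
\tag{4.1}
$$

Comparisons of this kind are familiar from the bounds of Temple and Lehmann; see [1].

### 4.2. Krylov Spaces

For $k<n$ the vector $A^kv$ lies in $\mathcal K_n=\operatorname{span}(v,Av,\dots,A^{n-1}v)$, so $H^kv=A^kv$ by induction. Put $G=(H-\Lambda)^2$, whose eigenvalues are the $\tau_i^2$. Since $2(m-1)<n$, this identity and (4.1) show that

$$
u=p(M)v,\quad\deg p<m\qquad\Longrightarrow\qquad u=p(G)v\quad\text{and}\quad(u,Gu)\le(u,Mu).
\tag{4.2}
$$

Property (4.2) also holds if $G$ is instead the compression of $M$ to the $m$-dimensional space $\mathcal K_m(M,v)\subseteq\mathcal K_n$, whose eigenvalues are the $\xi_i^2$. The same induction applies, and the inequality becomes an equality.

## 5. Error Bounds

### 5.1. The Johnson–Kennedy Bound

Given a sequence $s$ with $K(s)$ finite, take the trial vector $u=p(M)v$, where

$$
p(x)=T_{m-j}\!\left(1+2\,\frac{d_{j+1}^2-x}{d_N^2-d_{j+1}^2}\right)\prod_{i<j}(x-s_i^2)
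$$

has degree $m-1$. The Chebyshev factor equals $T_{m-j}(1+2\mu^2)\ge1$ at $d_j^2$, so $u_j\neq0$. It has modulus at most $1$ at $d_k^2$ for $k>j$. If $d_k\ge s_i$, then $|d_k^2-s_i^2|\le d_N^2-s_i^2$. Therefore

$$
\sum_{k\in I}|u_k|^2\le t(s)^2|u_j|^2,\qquad I=\{k>j:\ d_k\ge s_i\text{ for all }i<j\}.
\tag{5.1}
$$

Now let $G$ be either operator of §4.2, with eigenvalues $s_i^2$, so that $s=\tau$ or $s=\xi$. We claim that $s_j-d_j\le E(s)$, and we may suppose that $s_j>d_j$.

The vector $u=p(G)v$ has no component along the first $j-1$ eigenvectors of $G$. Hence $s_j^2\|u\|^2\le(u,Gu)\le(u,Mu)$ by (4.2), that is,

$$
\sum_k(d_k^2-s_j^2)|u_k|^2\ge0 .
$$

Only indices with $d_k>s_j$ can contribute positively, and they all lie in $I$. So (5.1) gives

$$
(s_j^2-d_j^2)|u_j|^2\le\sum_{d_k>s_j}(d_k^2-s_j^2)|u_k|^2\le(d_N^2-d_j^2)\,t(s)^2|u_j|^2 .
$$

Dividing by $(s_j+d_j)|u_j|^2\ge2d_j|u_j|^2$ proves the claim:

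$$
\tau_j-d_j\le E(\tau),\qquad\xi_j-d_j\le E(\xi).
\tag{5.2}
$$

It remains to compare the two sequences. By the Courant–Fischer principle [5], the $i$th smallest eigenvalue of a Hermitian operator is the minimum, over $i$-dimensional subspaces, of the maximum of its Rayleigh quotient. Apply this to the subspace spanned by the first $i$ Ritz vectors of $M$. Every unit vector $w$ in it satisfies $\|(H-\Lambda)w\|\le\|(A-\Lambda)w\|\le\xi_i$, so

$$
\tau_i\le\xi_i,\qquad d_i\le\xi_i\qquad(i\le m).
\tag{5.3}
$$

Together (5.2) and (5.3) give (1.3). ∎

### 5.2. Bounds for the Nearest Ritz Value

Translating or reflecting $A$ and $\Lambda$ together changes none of the quantities in §1. We may thus assume that $\lambda_\alpha=0$, so that $\|A\|=D$ and $\delta_1\le\delta_2\le D$. We may also assume that $-\delta_1$ is a Ritz value. Write $x_k$ for the eigenvalue of $A$ belonging to $z_k$.

Use the trial vector of §5.1 with $s=d$. Then $u_k=0$ for $k<j$, and $I$ contains every $k>j$. No Ritz value lies in the open interval $(-\delta_1,\delta_2)$. If $c$ is its centre and $h$ its half-length, (4.1) gives $h\|u\|\le\|(H-c)u\|\le\|(A-c)u\|$. Squaring and expanding, we find

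$$
\delta_1\delta_2\,|u_j|^2\le\sum_{k>j}(x_k+\delta_1)(x_k-\delta_2)|u_k|^2\le2D^2\,t(d)^2|u_j|^2 .
$$

The last step uses (5.1) and $(x_k+\delta_1)(x_k-\delta_2)\le x_k^2+(\delta_2-\delta_1)|x_k|\le2D^2$. This proves (1.4). ∎

The same $u$ lies in $\mathcal K_{n+1}$, so (1.4) also holds at step $n+1$ with the same value of $t(d)$. Thus (1.5) will follow from

$$
\delta:=\max\bigl(\delta_2(n),\delta_2(n+1)\bigr)\ge\frac{g^2}{3D}.
\tag{5.4}
$$

Let a subscript $+$ refer to $\mathcal K_{n+1}$. The two Ritz vectors of $H$ with values nearest to zero span a plane, which contains a unit vector $y\perp z_j$. We have $\|Hy\|\le\delta$. Also $\|Ay\|\ge g$, because $d_{j-1}<d_j<d_{j+1}$ makes $\lambda_\alpha$ simple. The residual $r=Ay-Hy$ is orthogonal to $Hy$, so $\|r\|^2\ge g^2-\delta^2$. Choose $y_+$ and $r_+$ in the same way for $H_+$.

Let $q$ be a unit vector in $\mathcal K_{n+1}$ orthogonal to $\mathcal K_n$. Since $A\mathcal K_n\subseteq\mathcal K_{n+1}$, the vector $r$ is a multiple of $q$, and $r_+=(q,y_+)(1-P_+)Aq$. Hence

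$$
g^2-\delta^2\le\|r\|\,\|r_+\|\le D\,|(y_+,r)|=D\,\bigl|(H_+y_+,y)-(y_+,Hy)\bigr|\le2D\delta .
$$

As $\delta\le D$, this gives (5.4), and with it (1.5). ∎

### 5.3. Discussion

Suppose that $\Lambda>\lambda_\alpha$, and let $\theta$ be the $j$th Ritz value counted outwards from $\Lambda$. Then $\theta\ge\Lambda-\tau_j$, so (1.3) gives

$$
\lambda_\alpha-\theta\le E(\xi),
$$

which is the right-hand inequality of (1.1) for this shift. For $\Lambda<\lambda_\alpha$ the same bound holds for $\theta-\lambda_\alpha$.

The left-hand inequality of (1.1) is Cauchy interlacing. It holds when $\lambda_\alpha$ and $\theta_\alpha$ are the $\alpha$th largest eigenvalue and Ritz value. Thus each half of (1.1) is true for its own labelling of the Ritz values, and both hold whenever $\Lambda>\lambda_\alpha$ and $\theta=\theta_\alpha$. This is always so for a shift above the spectrum, but it can fail inside.

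The error in [6] is in the last step of its §5.2. There $\Lambda\pm\xi_j$ is identified with a max–min value of the Rayleigh quotient of $A$ on $\mathcal K_m(M,v)$. Compression does not commute with squaring, and the two numbers differ in general.

The argument of [6] establishes the Kaniel–Paige–Saad theorem, applies it in a second Krylov space, and then tries to transfer the result to $A$. The estimate $\tau_j-d_j\le E(\tau)$ needs neither the second space nor the transfer. The polynomial is still Saad's, but its roots are placed using the Ritz values of $A$, and (4.1) does the rest. The second space and the Courant–Fischer principle enter only to recover the constant of [6] and its statement about $\xi_j$.

The direct estimate loses nothing in the regime $\xi_{j-1}<d_j$ considered in [6]. There $K(\tau)\le K(\xi)$ by (5.3), because $(d_N^2-x)/(d_j^2-x)$ increases for $x<d_j^2$.

## 6. Examples

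Both examples use a symmetric spectrum, for which the parity effect is noted in [3, §1]. In both $j=1$, so that $K=1$ and no approximation to $K$ is involved.

### 6.1. Qualitative Example

Take $n=2$, $\lambda_\alpha=0$ and

$$
A=\operatorname{diag}(1,0,-1),\qquad
v=\Bigl(\tfrac{\sin\phi}{\sqrt2},\ \cos\phi,\ \tfrac{\sin\phi}{\sqrt2}\Bigr),\qquad 0<\phi<\tfrac\pi2 .
$$

In the orthonormal basis $v,\ Av/\sin\phi$, the matrix $H$ has zero diagonal and off-diagonal entries $\sin\phi$. The Ritz values are therefore $\pm\sin\phi$.

Fix any $\Lambda\in(0,\frac12)$. Then $d=(\Lambda,1-\Lambda,1+\Lambda)$, $\angle=\phi$ and $\mu^2=(1-2\Lambda)/(4\Lambda)$. So (1.1) asserts that some Ritz value lies within

$$
\frac{2(1+2\Lambda)}{\Lambda}\,e^{O(\mu^2)}\tan^2\phi
$$

of zero. The $O$-term comes from a Chebyshev polynomial and does not depend on $v$. The assertion therefore fails as $\phi\to0$, for either Ritz value and for any constant in that term. By contrast, (1.4) reads $\sin^2\phi\le2\tan^2\phi$.

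### 6.2. Quantitative Example

The exponent in (1.1) can also fail, with a fixed starting vector. Let $N\ge5$ be odd, and let $A$ be symmetric and tridiagonal with zero diagonal and off-diagonal entries $1,2,1,2,\dots,1,2$. Take $v=e_1$, so that $H$ is the leading $n\times n$ block of $A$. A similar two-periodic matrix appears in [3, §4].

The vector $(1,0,-\frac12,0,\frac14,\dots)$ belongs to the eigenvalue $\lambda_\alpha=0$, and so $\tan^2\angle<\sum_{k\ge1}4^{-k}=\frac13$. Deleting the entries equal to $1$ changes $A$ by a matrix of norm $1$. It leaves a matrix with one zero eigenvalue and all the others equal to $\pm2$. By Weyl's inequality [5], ordered eigenvalues move by at most the norm of a perturbation. Hence the other $N-1$ eigenvalues of $A$ have modulus in $[1,3]$.

For even $n=2m<N$, separating odd from even coordinates shows that the Ritz values are plus and minus the singular values of $1+2S$, where $S$ is the nilpotent $m\times m$ shift. Since $\|(1+2S)^{-1}\|\le\sum_{k<m}2^k<2^m$, we obtain

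$$
\delta_1(n)>2^{-n/2}.
$$

With $\Lambda=\frac14$ we have $d_1=\frac14$, $d_2\ge\frac34$ and $d_N\le\frac{13}4$. Then $\mu^2\ge\frac1{20}$ and $e^{2\operatorname{arsinh}\mu}>\frac32$. The right-hand side of (1.2) is thus at most $28\,(2/3)^{n-2}$. For even $n$ with $72\le n<N$ this is less than $2^{-n/2}$, and the discrepancy grows exponentially with $n$.

With $\Lambda=0$ we have $\mu^2\ge\frac18$, $e^{2\operatorname{arsinh}\mu}\ge2$ and $D\le3$. Hence $t(d)\le4\cdot2^{-m}/\sqrt3$, and (1.4) gives $\delta_1(n)<10\cdot2^{-n/2}$. So (1.4) is sharp here to within a factor of ten at every even step. At odd steps zero is an exact Ritz value, in agreement with (1.5).

## Appendix A. Chebyshev Polynomials

The polynomial $T_k$ satisfies $T_k(\cos x)=\cos kx$ and $T_k(\cosh x)=\cosh kx$. The first identity gives $|T_k|\le1$ on $[-1,1]$. Since $1+2\mu^2=\cosh(2\operatorname{arsinh}\mu)$, the second gives

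$$
T_k(1+2\mu^2)\ge\tfrac12e^{2k\operatorname{arsinh}\mu},\qquad
e^{2\operatorname{arsinh}\mu}=1+2\mu^2+2\mu\sqrt{1+\mu^2}.
$$

Taking $k=m-j$ and using $2m\ge n$ yields (1.2). Finally, $\operatorname{arsinh}\mu=\mu+O(\mu^3)$, so for given $n$ and $j$ the exponent in (1.2) has the form displayed in (1.1).

## References

1. C. Beattie, *Harmonic Ritz and Lehmann bounds*, Electron. Trans. Numer. Anal., 7 (1998), pp. 18–39.
2. B. Beckermann, S. Güttel and R. Vandebril, *On the convergence of rational Ritz values*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1740–1774.
3. S. A. Denisov and B. Simon, *Zeros of orthogonal polynomials on the real line*, J. Approx. Theory, 121 (2003), pp. 357–364; arXiv:math/0209329.
4. A. Greenbaum, V. L. Druskin and L. A. Knizhnerman, *On solving indefinite symmetric linear systems by means of the Lanczos method*, Comput. Math. Math. Phys., 39 (1999), pp. 350–356.
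5. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Chapter 4.
6. C. Johnson and A. D. Kennedy, *Bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitean matrices*, arXiv:1110.3034, 2011.
7. S. Kaniel, *Estimates for some computational techniques in linear algebra*, Math. Comp., 20 (1966), pp. 369–378.
8. L. A. Knizhnerman, *The quality of approximations to a well-isolated eigenvalue, and the arrangement of "Ritz numbers" in a simple Lanczos process*, Comput. Math. Math. Phys., 35 (1995), pp. 1175–1187.
9. L. Knizhnerman, *Again about the numerical solution of systems of linear algebraic equations with symmetric nonsingular nondefinite matrices by the Lanczos method*, Electron. Trans. Numer. Anal., 65 (2026), pp. 271–280.
10. A. B. J. Kuijlaars, *Which eigenvalues are found by the Lanczos method?*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 306–321.
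11. C. C. Paige, *The computation of eigenvalues and eigenvectors of very large sparse matrices*, PhD thesis, University of London, 1971.
12. Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.
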